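# Regression level set estimation — a short proof of the rate of convergence in the excess mass approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wang (2006) states that excess mass estimators of regression level sets over a Vapnik–Chervonenkis class converge at the rate $n^{-2r/(3r+4)+\varepsilon}$, uniformly in the level, where $r$ is the margin exponent. We derive this theorem from an inequality between two real numbers, one symmetrization and Sauer's lemma. No limit theorem, chaining, peeling, truncation or iteration is used. The proof needs four moments instead of six and gives a faster rate, in expectation. Fixed designs that only approximate the underlying measure are also treated.

*Key words:* Excess mass; Level set; Offset empirical process; Symmetrization; VC-class.

*MSC:* 62G05, 62G20

## 1 Introduction

Consider independent observations $\xi_i=(X_i,Y_i)\in R^d\times R$, $1\leqslant i\leqslant n$, with $E(Y_i\mid X_i)=m(X_i)$ for a bounded measurable function $m$. The $X_i$ may be constants. In particular this covers the fixed design model

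$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad 1\leqslant i\leqslant n, \tag{1.1}$$

with nonrandom $X_i$ and iid errors of mean 0 and variance 1. The aim is to estimate the level sets $C(\lambda)=\overline{\{x:m(x)>\lambda\}}$.

The excess mass approach to such problems goes back to Hartigan [3] and to Müller and Sawitzki [7]. Polonik [9] obtained rates for density level sets, and [2,10] treated regression with random design. Our subject is the main theorem of Wang [15, Theorem 3.4], recalled in (1.2) below. Its proof takes a starting rate from a functional central limit theorem of [10]. It then improves this rate repeatedly by means of a modulus of continuity, which rests on an extension of a chaining result of Ossiander [8].

Later work offers two other routes. For iid data, one can combine peeling with the local maximal inequality of van der Vaart and Wellner [13, Theorem 3.1], whose proof applies chaining both to the class and to its squares. Alternatively, one can avoid peeling by subtracting an *offset* from the empirical process. This idea is due to Wegkamp [16], Lecué and Mitchell [4], and Liang, Rakhlin and Sridharan [6]. Zhivotovskiy and Hanneke [17] developed it for VC-classes.

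We take the second route. We use the second sample of Vapnik and Chervonenkis [14] and average an exponential over exchanges within pairs, as in Catoni [1]. The closest arguments known to us are those of Portier [11], for sets and $[0,1]$-valued functions, and of Li, Han and Jun [5, Lemma 21], who combine a second sample with a scalar inequality on $[-1,1]^2$. To apply those results here one would also have to truncate the responses and control the remainder. Our simplification is the inequality (2.1), which holds on all of $R^2$. With it, a single symmetrization handles both the localization and the unbounded responses.

The rest of this section fixes notation and assumptions. Section 2 states the offset bound and Section 3 the rate of convergence. Section 4 concerns designs with a limiting measure. All proofs are in the appendix.

**Excess mass:** Let $F$ be a probability measure on $R^d$ and $\mathbb C$ a class of measurable sets. For $C,D\in\mathbb C$ put $d_F(C,D)=F(C\,\Delta\,D)$ and

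$$I(C)=\int_C m\,dF,\qquad I_n(C)=\frac1n\sum_{i=1}^nY_i\mathbf 1_C(X_i),\qquad Z_n=I_n-I.$$

**Definition 1.1** *An empirical generalized $\lambda$-cluster $\Gamma_{n,\mathbb C}(\lambda)$ is any maximizer of $I_n-\lambda F$ over $\mathbb C$. Its error is*

$$\delta_n(\lambda):=d_F\big(C(\lambda),\Gamma_{n,\mathbb C}(\lambda)\big).$$

Fix a set of levels $\Lambda\subset R$. The positive constants $A,r,V,K,\mu$ below do not depend on $n$.

**Assumption 1** *For each $\lambda\in\Lambda$, a cluster $\Gamma_{n,\mathbb C}(\lambda)$ exists, $C(\lambda)\in\mathbb C$, and $m\geqslant\lambda$ holds $F$-almost everywhere on $C(\lambda)$.*

The last requirement says that taking the closure loses no excess mass. It is automatic for upper semicontinuous $m$, and it is used tacitly in [15], after Definition 1.2 and in the proof of Lemma 3.1.

**Assumption 2** *$F\{x:|m(x)-\lambda|<\eta\}\leqslant A\eta^r$ for all $\lambda\in\Lambda$ and $\eta>0$.*

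Since $F\leqslant1$, this is equivalent to condition (3.3) of [15].

**Assumption 3** *The class $\mathbb C$ has VC-dimension at most $V$. For all $i$, $E(Y_i^2\mid X_i)\leqslant K^2$ and $EY_i^4\leqslant\mu$.*

Theorem 3.4 of [15] assumes in addition sixth moments, a finite bracketing integral and a closed $\Lambda$. With $r^*=r/(1+r)$, it asserts that for every $\varepsilon>0$

$$\sup_{\lambda\in\Lambda}\delta_n(\lambda)=O_P\big(n^{-r^*/(2(1-r^*/4))+\varepsilon}\big)=O_P\big(n^{-2r/(3r+4)+\varepsilon}\big). \tag{1.2}$$

**Design measure:** In [15], $F$ is called the measure of the design, without further definition. Let

$$F_n(B):=\frac1n\sum_{i=1}^nP(X_i\in B).$$

The covariance formulas of [15] are those of points drawn independently from $F$, while its simulations take $F$ to be the empirical measure of the fixed points. In both cases $F_n=F$, which is the setting of Section 3. Section 4 covers the remaining reading, in which the points are fixed and $F$ is only a limit of $F_n$.

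**Remark on measurability:** As in [15], we write as though all suprema were measurable. The end of the appendix shows that, under the hypotheses of [15], the theorems hold in outer expectation without this convention. The bracketing condition is used nowhere else.

## 2 An Offset Bound for the Empirical Process

Define

$$\psi(a,b):=a-b-4b^2-4a^4-4b^4.$$

The whole argument rests on the inequality

$$\tfrac12\big(e^{\psi(a,b)}+e^{\psi(b,a)}\big)\leqslant1\qquad\text{for all }a,b\in R, \tag{2.1}$$

which leads to the following bound.

**Lemma 2.1** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\mathcal G$ be a class of measurable functions with at most $N$ different restrictions to any $2n$ points. Suppose that $|g|\leqslant G$ for all $g\in\mathcal G$, where $EG(\xi_i)^4\leqslant\mu$ for all $i$. For $t>0$ put*

$$W_t:=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\big[g(\xi_i)-Eg(\xi_i)-4t\,Eg(\xi_i)^2\big]. \tag{2.2}$$

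*Then*

$$EW_t\leqslant\frac{\log N}{nt}+8\mu t^3.$$

The only result we quote is Sauer's lemma [12]: *a class of VC-dimension at most $V$ has at most $(k+1)^V$ different traces on any $k$ points.* For any fixed function $h$, the class

$$\mathcal G_h:=\big\{h(x,y)\,(\mathbf 1_C(x)-\mathbf 1_D(x)):\ C,D\in\mathbb C\big\}$$

therefore admits $G=|h|$ and $\log N=2V\log(2n+1)$.

## 3 Empirical Generalized λ-Cluster

The deterministic part of the argument is the usual one, from [9] and [15, Lemma 3.1]. Its short proof is included.

**Lemma 3.1** *Under Assumptions 1 and 2, for all $\lambda\in\Lambda$ and $\eta>0$,*

$$\eta\,\delta_n(\lambda)\leqslant A\eta^{r+1}+Z_n(\Gamma_{n,\mathbb C}(\lambda))-Z_n(C(\lambda)).$$

The offset in (2.2) is at most a multiple of $t\,d_F$, so for small $t$ it is absorbed by the left side. This gives the main theorem.

**Theorem 3.1** *Suppose that Assumptions 1–3 hold and $F_n=F$. Then*

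$$E\sup_{\lambda\in\Lambda}\delta_n(\lambda)=O\Big(\Big(\frac{\log n}{n}\Big)^{\kappa}\Big),\qquad\kappa=\min\Big\{\frac r{r+2},\ \frac{3r}{4r+4}\Big\}.$$

*Since $\kappa>2r/(3r+4)$ for every $r>0$, the rate (1.2) holds, even with $\varepsilon=0$.*

**Remarks:** a) Assumption 2 is used at only one value of $\eta$, of order $(\log n/n)^{\kappa/r}$. This is helpful when $F=F_n$ is carried by a grid, where the assumption may fail below the mesh size.

b) The exponent $r/(r+2)$ is familiar from the density case [9]. The contribution here is the proof rather than the exponent.

**Example:** Let the level sets be intervals, boxes, balls or ellipsoids, and let $r=1$. Then (1.2) gives $n^{-2/7+\varepsilon}$, and Theorem 3.1 gives $(\log n/n)^{1/3}$.

## 4 Designs with a Limiting Measure

In this section the model is (1.1) and $F_n$ may differ from $F$. Some quantitative link between the two measures is then necessary, because (1.2) can otherwise fail.

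**Example:** Let $F$ be uniform on $[0,1]^4$, let $n=k^4$ with $k\geqslant2$, and take the design $\{1/k,2/k,\dots,1\}^4$ with Gaussian errors. Let $m(x)=x_1$ on the cube and $m=0$ elsewhere, and let $\Lambda=[1/4,3/4]$. Let $\mathbb C$ consist of the subsets $\{x_1\geqslant c\}$ and $\{x_1>c\}$ of the cube, $0\leqslant c\leqslant1$. Assumptions 1–3 hold with $r=1$, and so do the moment and bracketing conditions of [15].

If $c$ is not a multiple of $1/k$, a slight increase of $c$ leaves $I_n$ unchanged and lowers $\lambda F$. So the threshold of every maximizer is a multiple of $1/k$. Taking $\lambda$ midway between two such multiples gives $\sup_\lambda\delta_n(\lambda)\geqslant n^{-1/4}/2$. This contradicts (1.2) for small $\varepsilon$.

To state the link, let $S_n=\sqrt n\,Z_n$ and $b_n(C,D)=\int m\,(\mathbf 1_C-\mathbf 1_D)\,d(F_n-F)$. Let $L_n\geqslant1$ be the smallest number such that, for all $C,D\in\mathbb C$,

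$$E\big(S_n(C)-S_n(D)\big)^2=\sigma^2F_n(C\,\Delta\,D)+n\,b_n(C,D)^2\leqslant L_n\big(d_F(C,D)+n^{-2/3}\big)^{1/2}. \tag{4.1}$$

**Theorem 4.1** *In the model (1.1), under Assumptions 1–3,*

$$E\sup_{\lambda\in\Lambda}\delta_n(\lambda)=O\big((L_n^2+\log n)\,n^{-2r/(3r+4)}\big).$$

*In particular (1.2) holds whenever $L_n=n^{o(1)}$.*

For instance, $L_n$ is bounded if $b_n(C,D)$ and $(F_n-F)(C\,\Delta\,D)$ are uniformly $O(n^{-2/3})$.

The requirement on $L_n$ excludes no design to which the original proof applies. That proof rests on Lemmas 2.2 and 3.5 of [15], whose conclusions include

$$\sup_{C\in\mathbb C}|S_n(C)|=O_P(1),\qquad\sup_{d_F(C,D)<\gamma_n}|S_n(C)-S_n(D)|=O_P\big(\gamma_n^{1/4}(\log\gamma_n^{-1})^{1/2}\big) \tag{4.2}$$

for every sequence $\gamma_n\to0$ with $\gamma_n\geqslant c\,n^{-2/3}\log n$, where $c>0$ is a constant.

**Proposition 4.1** *In the model (1.1), under Assumption 3, every design for which (4.2) is true has $L_n=O((\log n)^{3/2})$.*

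## 5 Appendix

**Proof of (2.1):** Put $u=a-b$ and $v=2(a^2-b^2)$. The left side of (2.1) equals

$$e^{-2a^2-2b^2-4a^4-4b^4}\cosh(u+v).$$

Now $\cosh(u+v)\leqslant e^{(u+v)^2/2}\leqslant e^{u^2+v^2}$, while $u^2\leqslant2a^2+2b^2$ and $v^2\leqslant4a^4+4b^4$. $\diamondsuit$

**Proof of Lemma 2.1:** Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put

$$U=\sup_{g\in\mathcal G}\sum_{i=1}^n\psi\big(tg(\xi_i),tg(\xi_i')\big).$$

Exchange $\xi_i$ and $\xi_i'$ with probability $1/2$, independently for each $i$. This does not change the law of $U$. Given the $2n$ points, $e^U$ is a maximum of at most $N$ products of $n$ independent positive factors. By (2.1), each factor has mean at most 1 over the exchange. Bounding the maximum by the sum gives $Ee^U\leqslant N$, and Jensen's inequality gives $EU\leqslant\log N$.

By the definition of $\psi$, every $g\in\mathcal G$ satisfies

$$\sum_{i=1}^n\big[tg(\xi_i)-tg(\xi_i')-4t^2g(\xi_i')^2\big]\leqslant U+4t^4\sum_{i=1}^n\big[G(\xi_i)^4+G(\xi_i')^4\big].$$

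Integrate over $(\xi_i')$, take the supremum over $g$, and then integrate over $(\xi_i)$. The result is $nt\,EW_t\leqslant\log N+8n\mu t^4$. $\diamondsuit$

**Proof of Lemma 3.1:** Write $C=C(\lambda)$ and $\Gamma=\Gamma_{n,\mathbb C}(\lambda)$. Then

$$\eta\big(\delta_n(\lambda)-A\eta^r\big)\leqslant\int_{C\Delta\Gamma}|m-\lambda|\,dF=(I-\lambda F)(C)-(I-\lambda F)(\Gamma)\leqslant Z_n(\Gamma)-Z_n(C).$$

The first step is Assumption 2. The second holds because $m\geqslant\lambda$ almost everywhere on $C$ and $m\leqslant\lambda$ off $C$. The third is a rearrangement of $(I_n-\lambda F)(\Gamma)\geqslant(I_n-\lambda F)(C)$. $\diamondsuit$

**Proof of Theorem 3.1:** Apply Lemma 2.1 to $\mathcal G_h$ with $h(x,y)=y$. Since $F_n=F$, the function $g=y(\mathbf 1_C-\mathbf 1_D)$ satisfies

$$\frac1n\sum_i\big[g(\xi_i)-Eg(\xi_i)\big]=Z_n(C)-Z_n(D),\qquad\frac1n\sum_iEg(\xi_i)^2\leqslant K^2d_F(C,D).$$

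So Lemma 3.1 and (2.2) give, simultaneously for all $\lambda\in\Lambda$,

$$\eta\,\delta_n(\lambda)\leqslant A\eta^{r+1}+4K^2t\,\delta_n(\lambda)+W_t.$$

Whenever $8K^2t\leqslant\eta$, it follows that

$$E\sup_{\lambda\in\Lambda}\delta_n(\lambda)\leqslant2A\eta^r+\frac2\eta\Big(\frac{2V\log(2n+1)}{nt}+8\mu t^3\Big). \tag{5.1}$$

For $n\geqslant2$ take

$$\alpha=\frac{\log n}n,\qquad t=\alpha^{1/\min(r+2,\,4)},\qquad\eta=8K^2(\alpha/t)^{1/(r+1)}.$$

From $t^{r+2}\leqslant\alpha$ we get $8K^2t\leqslant\eta$. From $t^4\leqslant\alpha$ we see that the bracket in (5.1) is $O(\alpha/t)=O(\eta^{r+1})$. Hence the right side of (5.1) is $O(\eta^r)=O(\alpha^\kappa)$. Markov's inequality then gives (1.2). $\diamondsuit$

This completes the proof of the main theorem. The remaining proofs concern Section 4 and measurability.

**Proof of Theorem 4.1:** Apply Lemma 2.1 to $\mathcal G_h$ with $h(x,y)=y-m(x)$, and with $E(\sigma\varepsilon_1)^4<\infty$ in place of $\mu$. By (2.2), for all $C,D\in\mathbb C$,

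$$Z_n(C)-Z_n(D)\leqslant b_n(C,D)+4t\sigma^2F_n(C\,\Delta\,D)+W_t. \tag{5.2}$$

Take $\eta=n^{-2/(3r+4)}$, $\rho=\eta^r$ and $t=\eta\rho^{1/2}$. Then $\rho\geqslant n^{-2/3}$ and $n^{-1}=\eta^2\rho^{3/2}$. Hence $1/(nt)=\eta\rho$ and $t^3\leqslant\eta\rho$, so that $EW_t=O(\eta\rho\log n)$.

Let $C=\Gamma_{n,\mathbb C}(\lambda)$, $D=C(\lambda)$ and $z=1+\delta_n(\lambda)/\rho$. The right side of (4.1) is at most $\rho^{1/2}Q$, where $Q=L_n\sqrt z\geqslant1$. Therefore $|b_n(C,D)|\leqslant\eta\rho Q$ and $t\sigma^2F_n(C\,\Delta\,D)\leqslant\eta\rho Q$. Inserting (5.2) into Lemma 3.1 and dividing by $\eta\rho$ gives

$$z\leqslant1+A+5L_n\sqrt z+W_t/(\eta\rho).$$

Since $5L_n\sqrt z\leqslant(z+25L_n^2)/2$, we obtain $z\leqslant2+2A+25L_n^2+2W_t/(\eta\rho)$. This bound does not depend on $\lambda$, and taking expectations finishes the proof. $\diamondsuit$

**Proof of Proposition 4.1:** Suppose not. Then along a subsequence there are $C_n,D_n\in\mathbb C$ with $ET_n^2/v_n\to\infty$, where

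$$T_n=S_n(C_n)-S_n(D_n),\qquad d_n=d_F(C_n,D_n),\qquad v_n=(\log n)^{3/2}(d_n+n^{-2/3})^{1/2}.$$

We may assume that $d_n$ converges. If its limit is positive, use the first part of (4.2). If the limit is zero, use the second part with $\gamma_n=d_n+c\,n^{-2/3}\log n$. Either way $T_n^2=O_P(v_n)$, so $T_n^2/ET_n^2\to0$ in probability.

However, $T_n$ is a constant plus a linear combination of the iid centered variables $\sigma\varepsilon_i$. Expanding the fourth power gives $ET_n^4\leqslant c'(ET_n^2)^2$, with $c'$ depending only on the error law. The variables $T_n^2/ET_n^2$ are thus uniformly integrable with mean 1, which is a contradiction. $\diamondsuit$

**Proof of the remark on measurability:** For countable $\mathcal G$, all suprema in the proof of Lemma 2.1 are measurable. Both theorems bound $\sup_\lambda\delta_n(\lambda)$ pointwise in terms of $W_t$, so it suffices to reduce $W_t$ to countable classes. If the design is nonrandom, keep one set for each trace of $\mathbb C$ on the design points.

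In the remaining case $F_n=F$, and we use the bracketing condition of [15, (2.1) and (2.6)]. It provides a countable $\mathbb C_0\subset\mathbb C$ such that, for every $j\geqslant 1$, each $C\in\mathbb C$ satisfies $C_l\subset C\subset C^u$ for some $C_l,C^u\in\mathbb C_0$ with $F(C^u\setminus C_l)<1/j$.

Let $M(g)$ denote the average in (2.2). It is additive over functions with disjoint supports. Splitting $y(\mathbf 1_C-\mathbf 1_D)$ according to the signs of its two factors gives

$$W_t\leqslant\sum_{h\in\{\pm y^+,\,\pm y^-\}}\ \sup_{C,D\in\mathbb C}M(h\mathbf 1_{C\setminus D}).$$

Replace $C\setminus D$ by $C^u\setminus D_l$ if $h\geqslant0$, and by $C_l\setminus D^u$ if $h\leqslant0$. The function does not decrease at any point, and it changes only for $x$ in a set of $F$-measure below $2/j$. So $M$ decreases by at most $2(K+4tK^2)/j$. Letting $j\to\infty$ shows that each of the four suprema may be taken over $\mathbb C_0$. Lemma 2.1 applies to each with the same $N$ and $\mu$, so the bound on $EW_t$ is only multiplied by 4. $\diamondsuit$

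## References

[1] Catoni, O. PAC-Bayesian supervised classification: the thermodynamics of statistical learning. IMS Lecture Notes Monogr. Ser. **56**, 2007.

[2] Cavalier, L. Nonparametric estimation of regression level sets. Statistics, **29**, (1997) 131-160.

[3] Hartigan, J. A. Estimation of a convex density contour in two dimensions. J. Amer. Stat. Assoc. **82**, (1987) 267-270.

[4] Lecué, G. and Mitchell, C. Oracle inequalities for cross-validation type procedures. Electron. J. Stat. **6**, (2012) 1803-1837.

[5] Li, Y., Han, H. and Jun, K.-S. Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

[6] Liang, T., Rakhlin, A. and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

[7] Müller, D. W. and Sawitzki, G. Excess mass estimates and tests for multimodality. J. Amer. Stat. Assoc. **86**, (1991) 738-746.

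[8] Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Prob. **15**, (1987) 897-919.

[9] Polonik, W. Measuring mass concentrations and estimating density contour clusters — an excess mass approach. Ann. Stat. **23**, (1995) 855-881.

[10] Polonik, W. and Wang, Z. Estimation of regression contour clusters — an application of the excess mass approach to regression. J. Multivariate Anal. **94**, (2005) 227-249.

[11] Portier, F. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[12] Sauer, N. On the density of families of sets. J. Combin. Theory Ser. A, **13**, (1972) 145-147.

[13] van der Vaart, A. W. and Wellner, J. A. A local maximal inequality under uniform entropy. Electron. J. Stat. **5**, (2011) 192-203.

[14] Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, (1971) 264-280.

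[15] Wang, Z. Regression level set estimation — the excess mass approach in the fixed design case. CAMS Report 0607-03, New Jersey Institute of Technology, 2006.

[16] Wegkamp, M. Model selection in nonparametric regression. Ann. Stat. **31**, (2003) 252-273.

[17] Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
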